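# Lower bounds for memoryless output nullification: cubic time under linear preview, quadratic time for time-invariant systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Weiss proved that a single-input single-output discrete-time system of dimension $n$ can be nullified by memoryless output feedback in $2(n^4+n^3+n^2)$ steps, provided that it is completely controllable, completely observable and satisfies $c_k\operatorname{adj}(A_k)b_k\ne0$ at all times. We ask how far this bound can be lowered under the same assumptions. Every deterministic rule that sees the coefficients only $P\ge n$ steps ahead needs $\Omega(n^4/P)$ steps on some system. The order is optimal for $P=3n$, where $4n^3$ steps suffice. When the whole system is known, the worst-case time for steering one given state to the origin is exactly $n^2-n+1$. For time-invariant systems, the worst-case time for nullifying all states lies between $n^2-n+1$ and $2n^2-n$. For time-varying systems with unlimited preview, we place that time between quadratic and cubic but do not determine its order.

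## 1. Introduction and main results

A memoryless output feedback can bring every state of a linear system exactly to the origin if its gain varies in time. Artstein and Weiss (2005) characterised the controllable and observable time-invariant systems for which this is possible, and Weiss (2005) extended their sufficient condition to time-varying systems. This paper is about the number of steps required.

Four results are given. The first two concern controllers with a limited view of the future, and the other two concern controllers that know the whole system.

The systems have the form
$$x_{k+1}=A_kx_k+b_ku_k,\qquad y_k=c_kx_k,\qquad k\in\mathbb Z, \tag{1.1}$$
with $x_k\in\mathbb R^n$ and scalar $u_k,y_k$. The feedback is $u_k=F_ky_k$, with real gains $F_k$.

**Definition 1.1.** The system (1.1) is *admissible* if the following hold for every $k$.

1. Complete controllability: any $x_k$ can be steered to any $x_{k+n}$.
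2. Complete observability: given the inputs, $y_k,\dots,y_{k+n-1}$ determine $x_k$.
3. $c_k\operatorname{adj}(A_k)b_k\ne0$, where $\operatorname{adj}$ is the adjugate.

**Definition 1.2.** Gains $\{F_k\}$ *nullify the system in $N$ steps from time $s$* if $x_{s+N}=0$ for every $x_s$. They do so *uniformly* if this holds for every $s\in\mathbb Z$.

Weiss (2005, Theorems 1.4 and 4.15) proved that admissible systems can be nullified uniformly in $2(n^4+n^3+n^2)$ steps. His gains depend on future coefficients. A similar need for future information appears for switched systems in Weiss (2007). We measure this dependence as follows.

**Definition 1.3.** A *rule with preview $P$* chooses each $F_k$ as a function of $k$ and of the data $(A_j,b_j,c_j)_{j\le k+P}$. The function is deterministic and otherwise arbitrary.

Our main result is a trade-off between preview and time.

**Theorem 1.4.** *Let $n\ge2$ and $P\ge n$. For every rule with preview $P$ there is an admissible system of dimension $n$ that the rule does not nullify from time $0$ in fewer than*
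$$\max\Big\{n^2-n+1,\ \frac{n^4}{3600\,P}\Big\}$$
*steps.*

**Theorem 1.5.** *There is a rule with preview $3n$ that nullifies every admissible system of dimension $n$ uniformly in $4n^3$ steps.*

Thus, for preview $Cn$ with any fixed $C\ge3$, the optimal worst-case time is $\Theta(n^3)$. Moreover, a rule that nullifies all admissible systems in $O(n^2)$ steps must look $\Omega(n^2)$ steps ahead.

We turn to controllers that know the whole system. For a single given state, Weiss (2005) obtains the bound $n^3+n^2+n$. The exact value is the following.

**Theorem 1.6.** *Let $n\ge2$. In an admissible system, any given state at any given time can be steered to the origin by memoryless output feedback in $n^2-n+1$ steps. For some admissible time-invariant system and some state, fewer steps do not suffice.*

Applying a single-state bound to each vector of a basis therefore cannot give an estimate below cubic. For time-invariant systems a different argument removes the extra factor $n$.

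**Theorem 1.7.** *Every admissible time-invariant system of dimension $n$ can be nullified uniformly in $2n^2-n$ steps.*

By Theorem 1.6 this is optimal within a factor of two, asymptotically. For time-varying systems with unlimited preview, our results leave the worst-case time between $n^2-n+1$ and $4n^3$.

The proofs of Theorems 1.5 and 1.6 build on ideas from Artstein and Weiss (2005) and Weiss (2005): a free variable is introduced whenever the output can be nonzero, and nonzero outputs are counted in windows of length $n$. Artstein and Weiss also give time estimates for time-invariant systems. We have not been able to compare their constants with ours, and claim no priority for the quadratic order of the single-state upper bound in that case. Among related results, Aeyels and Willems (1992) assign poles by periodic gains under additional assumptions, and Zhang and Fridman (2026) obtain prescribed-time stabilisation in continuous time using delayed outputs. We know of no earlier lower bounds of the kind proved here.

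Section 2 proves Theorems 1.5 and 1.6. Section 3 proves Theorem 1.4, and Section 4 proves Theorem 1.7.

## 2. Steering one state at a time

We first simplify the system. Throughout the paper we use the identity
$$\det(A+Fbc)=\det A+F\,c\operatorname{adj}(A)b. \tag{2.1}$$

**Claim 2.1.** *Fix a time $s$. After a shift of the gains and a change of coordinates, an admissible system takes the form*
$$x_{k+1}=x_k+u_kb_k,\qquad y_k=c_kx_k,\qquad c_kb_k\ne0\qquad(k\ge s).$$
*Any $n$ consecutive $b_k$ are linearly independent, and so are any $n$ consecutive $c_k$. The new data at time $k$ depend only on the old data at times $s,\dots,k$.*

*Proof.* By (2.1), choose $f_k\in\{0,1\}$ such that $\hat A_k=A_k+f_kb_kc_k$ is invertible. Replacing $A_k$ by $\hat A_k$ shifts the gains and preserves admissibility. Put $\Psi_k=\hat A_{k-1}\cdots\hat A_s$ and use the coordinates $\Psi_k^{-1}x_k$. The new vectors are $\Psi_{k+1}^{-1}b_k$ and $c_k\Psi_k$, whose product is $c_k\hat A_k^{-1}b_k\ne0$. The independence statements are conditions 1 and 2 of Definition 1.1. ∎

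In this section the system is taken in that form.

**Construction 2.2.** Given a state $x\ne0$ at time $s$, put $W_s=\mathbb Rx$. Call a time $k\ge s$ *active* if $c_kW_k\ne0$. Set $W_{k+1}=W_k+\mathbb Rb_k$ if $k$ is active, and $W_{k+1}=W_k$ otherwise. A *path* is an open-loop trajectory on a finite interval that starts in $W_s$ and has $u_k=0$ at inactive times.

The paths on an interval form a linear space, on which $x_k$ ranges over $W_k$. Suppose that a path has $x_s\ne0$, and has $c_kx_k\ne0$ at every active step. After scaling, it is the closed-loop trajectory of $x$ under the gains $F_k=u_k/(c_kx_k)$ at active times and $F_k=0$ elsewhere. To find such paths, we use the fact that a real vector space is not a finite union of proper subspaces.

**Lemma 2.3.** *If $W_{t+1}=W_{t+n}$ for some $t\ge s$, then some gains steer $x$ to the origin by time $t+n$.*

*Proof.* Write $W=W_{t+1}$ and let $t\le k<t+n$. If $k$ is active, then $b_k\in W$. If not, then $W_k=W_{k+1}=W$, so $c_kW=0$. The $c_k$ are independent, so at least $\dim W$ of these times are active. The corresponding $b_k$ are independent and hence form a basis of $W$.

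Let $\mathcal T$ be the space of paths with $x_{t+n}=0$. Every path on $[s,t]$ extends to a member of $\mathcal T$. Thus $x_s$ does not vanish identically on $\mathcal T$, and neither does $c_kx_k$ for an active $k\le t$.

For an active $k$ with $t<k<t+n$ we have $b_k\in W=W_k$. Take a path with $x_k=b_k$ and continue it with $u_k=-1$, followed by zero inputs. It belongs to $\mathcal T$ and has $c_kx_k\ne0$.

Hence some member of $\mathcal T$ satisfies all the required inequalities at once. ∎

**Example 2.4.** Consider the time-invariant system
$$z_{k+n}=z_k+u_k,\qquad y_k=z_k-2z_{k+1},$$
with state $(z_k,\dots,z_{k+n-1})$. Its transfer function $(1-2z)/(z^n-1)$ has no cancellation, and $c\operatorname{adj}(A)b=\pm1$. It is therefore admissible.

Start from $z_i=2^{-i}$ for $0\le i<n$, and suppose that some gains bring the state to zero at time $N$. For each $i$ there is then a first time $t_i\equiv i\pmod n$ with $u_{t_i}\ne0$, and $t_i<N$.

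Let $i\le n-2$. We have $z_{t_i}=2^{-i}$ and $y_{t_i}\ne0$, so $z_{t_i+1}\ne2^{-i-1}$. This forces $t_i\ge t_{i+1}+n-1$. Since $t_{n-1}\ge n-1$, it follows that $t_0\ge n(n-1)$, and so $N\ge n^2-n+1$.

*Proof of Theorem 1.6.* The $n+1$ nonzero subspaces $W_{s+1+j(n-1)}$, $0\le j\le n$, cannot increase strictly. So Lemma 2.3 applies with $t=s+j(n-1)$ for some $j\le n-1$. This takes at most $(n-1)^2+n=n^2-n+1$ steps. Example 2.4 gives the lower bound. ∎

*Proof of Theorem 1.5.* Let $d(x,s)$ be the number of $k\in[s,s+n)$ with $c_kx\ne0$. For $x\ne0$ it lies between $1$ and $n$. All these times are active, so $\dim W_{s+n}\ge d(x,s)$.

We describe a *stage* of $2n$ steps, starting from $x\ne0$ at time $s$. If $W_{s+n}=W_{s+2n-1}$, Lemma 2.3 steers $x$ to the origin within the stage. Otherwise choose a path on $[s,s+2n]$ that is realised by gains and whose endpoint $x'$ satisfies
$$c_kx'\ne0\quad\text{whenever } s+2n\le k<s+3n \text{ and } c_kW_{s+2n}\ne0.$$
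Again, this excludes only finitely many proper subspaces. By independence of the $c_k$,
$$d(x',s+2n)\ge\dim W_{s+2n}>\dim W_{s+n}\ge d(x,s).$$
Thus $n$ stages steer $x$ to the origin. The gains of a stage use no data beyond time $s+3n-1$.

Divide $\mathbb Z$ into epochs of $2n^3$ steps. At the start of each epoch, apply Claim 2.1 and take the standard basis. Devote $n$ stages to the current image of each basis vector in turn. The transition matrix of the epoch is then zero. Every interval of $4n^3$ steps contains an epoch. ∎

## 3. The cost of limited preview

We prove Theorem 1.4 by building the system while the rule runs. A block of about $n/20$ coordinates carries the rank of the transition matrix. This rank can drop only if the contents of two other coordinates, which we select, are linearly dependent modulo those of the block. We arrange a supply of coordinates in general position and select from it so that drops are rare.

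Call the coordinates $1,\dots,n$ *registers*. In a *register system*, the step at time $k\equiv i-1\pmod n$ changes only register $i$, by
$$x^i\leftarrow a_kx+u_k,\qquad y_k=x^i,$$
where $a_k$ is a row whose $i$th entry is zero. In closed loop, the register receives a prescribed combination of the other registers, plus $F_k$ times its old value.

**Claim 3.1.** *Every register system is admissible.*

*Proof.* In any $n$ consecutive steps, each register is first read and then overwritten with a value that the input can choose freely. This gives complete observability and controllability. The closed-loop determinant at time $k$ is $F_k$, so $c_k\operatorname{adj}(A_k)b_k=1$ by (2.1). ∎

*Round $t$* consists of the times $(t-1)n,\dots,tn-1$. Put
$$h=\lceil P/n\rceil+1.$$
Once the system is fixed through round $t-1$, the rule has determined its gains through round $t-h$. We may use these gains in defining round $t$. At negative times, and after the construction ends, we take $a_k=0$.

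Assume $n\ge20$, and put
$$r=\lfloor n/20\rfloor,\qquad m=\lfloor(n-r)/2\rfloor-1.$$
Divide the registers, in their natural order, into a *left part*, a *core* of $r$ registers, and a *right part*. Each of the two parts has one *spare* register and at least $m$ others, called its *stock*.

We follow only initial states supported on the core. The *content* of a register is its value as a linear function of such a state, that is, a row in $\mathbb R^{1\times r}$. Initially the contents of the core form a basis.

**Construction 3.2.** In round $t$ we select a left register $\sigma_t$ and a right register $\tau_t$. Let $\tau_0$ be the right spare. Write $\xi_1,\dots,\xi_r$ for the contents of the core before the round, and $\zeta(s)$ for the content of any other register $s$. Put $\xi_{r+1}=\zeta(\tau_{t-1})$. The round performs, in this order,
$$
\begin{aligned}
\zeta'(\sigma_t)&=\xi_1+F\,\zeta(\sigma_t),\\
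\xi_i'&=\xi_{i+1}+F\,\xi_i\qquad(i=1,\dots,r),\\
\zeta'(\tau_t)&=\zeta'(\sigma_t)+F\,\zeta(\tau_t).
\end{aligned}
$$
Each $F$ denotes the gain of its own step. In an *ordinary* round all other registers have $a_k=0$, so they are only rescaled.

In a *refresh* round the two spares are selected, and every stock register $s$ is updated by
$$\zeta'(s)=g_sX+F\,\zeta(s).$$
Here $g_s$ is a row that we choose, and $X$ is the $r\times r$ matrix of core contents at that moment. Both kinds of round are rounds of a register system.

Let $R_t$ be the span of the contents of the core and of $\tau_t$ after round $t$, and let $\rho_t=\dim R_t$. Then $\rho_0=r$, and the system has not been nullified as long as $\rho_t>0$.

**Claim 3.3.** *In every round, $\rho_t\ge\rho_{t-1}-1$. If $\zeta(\sigma_t)$ and $\zeta(\tau_t)$ are multiples of two rows that are linearly independent modulo $R_{t-1}$, then $\rho_t\ge\rho_{t-1}$.*

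*Proof.* Let $Q=\operatorname{span}(\xi'_1,\dots,\xi'_r)$. The update of the core is triangular, so
$$R_{t-1}=Q+\mathbb R\xi_1,\qquad R_t=Q+\mathbb R(\xi_1+v),$$
where $v$ is a combination of $\zeta(\sigma_t)$ and $\zeta(\tau_t)$. This gives the first assertion.

Under the additional assumption, either $v=0$ or $v\notin R_{t-1}$. In the first case $R_t=R_{t-1}$. In the second, $\rho_t=\dim Q+1\ge\rho_{t-1}$. ∎

The next lemma supplies the rows $g_s$. They work for every $X$, which matters because they must be chosen before $X$ is known.

**Lemma 3.4.** *Given finitely many rows $z_s\in\mathbb R^{1\times r}$, there are rows $g_s\in[0,1]^r$ with the following property. For every $r\times r$ matrix $X$, all scalars $\phi_s$, and every subspace $S\subseteq\mathbb R^{1\times r}$ with $\dim S\le\operatorname{rank}X-2$, at most $4r$ of the rows $g_sX+\phi_sz_s$ lie in $S$.*

*Proof.* Suppose that the rows indexed by a set $I$ of size $4r+1$ lie in $S$. The annihilator of $S$ has dimension at least $\dim\ker X+2$. So there is an $r\times2$ matrix $Z$ such that $SZ=0$ and $Y=XZ$ has rank two. Then
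$$g_sY+\phi_sz_sZ=0\qquad(s\in I). \tag{3.1}$$

Consider all tuples $(Y,Z,(\phi_s,g_s)_{s\in I})$ that satisfy (3.1) and have $\operatorname{rank}Y=2$. For each $s$, (3.1) places two independent affine conditions on $g_s$. The tuples therefore form a manifold of dimension
$$4r+|I|(r-1)<|I|\,r.$$
Its projection to the variables $(g_s)_{s\in I}$ has measure zero. There are finitely many sets $I$, so almost every choice of the $g_s$ has the stated property. ∎

**Proposition 3.5.** *From the end of any round, the system can be continued for at least $n/4$ rounds so that, over this period, $\rho_t$ falls by at most $5h$.*

*Proof.* Call this period a *phase*. Number its rounds $1,2,\dots$, and let $\rho=\rho_0$ be the dimension at its start.

In rounds $1,\dots,2h-1$, select the spares. Round $h$ is a refresh, and all other rounds of the phase are ordinary.

When we define round $h$, we know the content $z_s$ that each stock register had after round $0$. Since then it has only been rescaled. Choose the $g_s$ by Lemma 3.4. After the refresh, the content of stock register $s$ is
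$$w_s=g_sX+\phi_sz_s$$
for some scalar $\phi_s$. The matrix $X$ is the core after round $h-1$ for the left stock, and after round $h$ for the right stock. By Claim 3.3, both matrices have rank at least $\rho-h-1$. Consequently:

> (∗) A subspace of dimension at most $\rho-h-3$ contains at most $4r$ of the rows $w_s$ from each stock.

The phase continues with $m-4r$ further rounds, starting at $t=2h$. In each we select two stock registers, one on each side, not yet selected in this phase. At least $4r+1$ are available on each side, and their contents are multiples of their rows $w_s$.

When we define such a round $t$, we know all contents after round $t-h$, and hence also the rows $w_s$. Let $S_t$ be the span of $R_{t-h}$ and of the contents, after round $t-h$, of the registers $\sigma_j,\tau_j$ with $t-h<j<t$. Then
$$\dim S_t\le\rho_{t-h}+2h-2.$$
The rounds strictly between $t-h$ and $t$ are ordinary. In them, the core, $\tau_{t-h}$ and the registers just listed read only from one another. Hence $R_{t-1}\subseteq S_t$, whatever the gains of those rounds are.

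Suppose that $\rho_{t-h}\le\rho-3h-2$. Then $\dim S_t+1\le\rho-h-3$. By (∗), we can select $\sigma_t$ and then $\tau_t$ so that
$$w_{\sigma_t}\notin S_t,\qquad w_{\tau_t}\notin S_t+\mathbb Rw_{\sigma_t}.$$
Claim 3.3 gives $\rho_t\ge\rho_{t-1}$.

If instead $\rho_{t-h}\ge\rho-3h-1$, select any available registers. Claim 3.3 then gives $\rho_t\ge\rho-4h-1$.

In the first $2h-1$ rounds we have $\rho_t\ge\rho-2h+1$. By induction, $\rho_t\ge\rho-4h-1\ge\rho-5h$ throughout the phase. Its length in rounds is
$$2h-1+m-4r\ \ge\ \frac{n-9r-1}{2}\ \ge\ \frac n4. \qquad ∎$$

*Proof of Theorem 1.4.* Example 2.4 gives the bound $n^2-n+1$, which is at least $n^2/2$. This settles the case $n<20$.

For $n\ge20$, run $q=\lfloor(r-1)/(5h)\rfloor$ phases. At their end $\rho_t\ge1$, so the rule needs more than $qn^2/4$ steps on the resulting system. Since $r\ge n/40$ and $h\le3P/n$,
$$q+1\ge\frac r{5h}\ge\frac{n^2}{600P}.$$
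Therefore
$$\frac{n^4}{3600P}\le\frac{(q+1)n^2}6\le\max\Big\{\frac{n^2}2,\frac{qn^2}4\Big\}.$$
One of the two systems thus gives the stated bound. ∎

**Remark 3.6.** The register systems above have all coefficients in $[0,1]$. Their $n$-step controllability and observability matrices have determinant $\pm1$, and $c_k\operatorname{adj}(A_k)b_k\equiv1$. So the lower bound does not rely on any of these quantities being small.

Weiss (2005) notes that condition 3 of Definition 1.1 is not necessary for nullification. The next example shows that when it holds only once every $n$ steps, cubic time can be needed even with unlimited preview.

**Example 3.7.** Let $n\ge3$ and index the coordinates modulo $n$. Take $A_k=I$ and $b_k=e_k$. Take $c_k=e_{k-1}^T$ for $k\not\equiv0$, and $c_k=e_0^T+e_{n-1}^T$ for $k\equiv0$. Conditions 1 and 2 hold, and condition 3 holds exactly when $k\equiv0$.

Any nonzero state can be steered to the origin in $O(n)$ periods. First make coordinate $0$ nonzero, and then all the others. Next clear coordinates $n-1,\dots,1$, one per period. Finally use the gain $-1$ at a time $k\equiv0$. Treating a basis in turn gives uniform nullification in $O(n^3)$ steps.

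The only singular closed-loop matrix is the one used in that final step. Its kernel is $\mathbb Re_0$ and its image is $\ker c_0$. Suppose that two successive singular steps occur at times $0$ and $T$, and that the second lowers the rank of the transition matrix. Transport the row $\lambda=c_0$ by the inverses of the intervening steps. At time $T$ its entry $\lambda_0$ must vanish.

A step $k\not\equiv0$ adds a multiple of $\lambda_k$ to $\lambda_{k-1}$. A nonsingular step $k\equiv0$ multiplies $\lambda_0$ by a nonzero number and changes $\lambda_{n-1}$. Hence $\lambda_{n-2},\lambda_{n-3},\dots,\lambda_1$ become nonzero no earlier than steps $n-1,\,2(n-1),\dots,(n-2)(n-1)$. So $\lambda_0$ cannot vanish before step $(n-1)^2$, and $T\ge n(n-1)$ because $n$ divides $T$.

The rank must be lowered $n$ times, so nullification takes more than $n(n-1)^2$ steps.

## 4. Time-invariant systems

We now prove Theorem 1.7. The gains come in blocks of length $2n-1$, each of which lowers the rank by one. The main point is that a generic vector in the image of the preceding blocks remains generic in a fixed invariant subspace. The next block can then annihilate it without delay.

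By (2.1), a constant shift of the gains makes $A$ singular. Write $A=A_0\oplus A_1$, where $A_0$ is nilpotent of size $a\ge1$ and $A_1$ is invertible of size $\nu=n-a$. Split $b$ and $c$ accordingly. If $\nu=0$, zero gains nullify the system in $n$ steps, so assume $\nu\ge1$.

The transfer function $\Gamma(z)=c(zI-A)^{-1}b$ has the expansion $\sum_{i\ge-a}\gamma_iz^i$ at the origin, where
$$\gamma_i=c_0A_0^{-i-1}b_0\quad(i<0),\qquad \gamma_i=-c_1A_1^{-i-1}b_1\quad(i\ge0).$$
Controllability and observability give $\gamma_{-a}\ne0$, and $\gamma_i\ne0$ for some $1\le i\le\nu$.

Put $\ell=2\nu+a-1$ and $G=(\gamma_{j-k})_{0\le k,j<\ell}$. The *graph of $G$* has an edge $k\to j$ when $\gamma_{j-k}\ne0$.

**Claim 4.1.** *Either the graph of $G$ is strongly connected, or $\Gamma$ is a rational function of $z^d$ for some $d>1$.*

*Proof.* Choose $1\le i\le\nu$ with $\gamma_i\ne0$, and let $e=\gcd(a,i)$. On any $a+i\le\ell$ consecutive vertices, the edges of displacements $i$ and $-a$ form the rotation by $i$ modulo $a+i$. Hence each residue class modulo $e$ is strongly connected.

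Let $J=\{j:-a\le j<2\nu,\ \gamma_j\ne0\}$. For $j\in J$ we have $\ell-|j|\ge e$, so every residue class has an outgoing edge of displacement $j$. If $d=\gcd J$ equals $1$, the graph is therefore strongly connected.

Otherwise let $\omega$ be a primitive $d$th root of unity. The function $\Gamma(z)-\Gamma(\omega z)$ vanishes to order at least $2\nu$ at the origin, vanishes at infinity, and has at most $2\nu$ poles. It is therefore identically zero. ∎

Until the final proof, assume that the graph is strongly connected. For $f\in\mathbb R^\ell$, write $D=\operatorname{diag}(f)$ and $\Delta(f)=\det(I-DG)$. The next claim is a form of the classical characterisation of irreducible matrices going back to Frobenius; see Schneider (1977). We include a proof.

**Claim 4.2.** *The polynomial $\Delta$ is irreducible and involves every variable.*

*Proof.* It has constant term $1$ and degree at most one in each variable. If the claim fails, it is a product of polynomials in two complementary nonempty sets of variables, $I$ and $J$. Comparing coefficients, the principal minors of $G$ satisfy
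$$\det G[S]=\det G[S\cap I]\,\det G[S\cap J]$$
for every index set $S$.

Take a shortest directed cycle meeting both $I$ and $J$, and let $S$ be its vertex set. By minimality, the difference of the two sides is a signed sum over the Hamiltonian cycles on $S$.

Divide the chosen cycle into maximal runs lying in $I$ or in $J$. A chord closes a shorter cycle, so it must point backwards within a run. Thus the only edge in $S$ that leaves an initial segment of a run is the next edge of the chosen cycle. Every Hamiltonian cycle must use all these edges. The difference is therefore a single nonzero term, a contradiction. ∎

A *block* consists of the gains $f_0,\dots,f_{\ell-1}$ followed by $a$ zero gains. Its length is $p=\ell+a=2n-1$. The final zeros erase the nilpotent component of the state, so the block induces a linear map $T(f)$ on the invariant subspace $\mathbb R^\nu$ of $A_1$. This map is polynomial in $f$.

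Let $B$ have columns $A_1^{-j-1}b_1$ and let $C$ have rows $c_1A_1^{k-p}$, for $0\le j,k<\ell$. Both have rank $\nu$. If inputs $u\in\mathbb R^\ell$ take $\xi\in\mathbb R^\nu$ to $\xi'$ over a block, variation of constants gives
$$\xi'=A_1^p(\xi+Bu),\qquad y=C\xi'+Gu.$$
Hence $\xi'=T(f)\xi$ if and only if there is $u$ with
$$\xi'=A_1^p(\xi+Bu),\qquad (I-DG)u=DC\xi'. \tag{4.1}$$
This $u$ is the closed-loop input, so it is determined by $\xi$.

Let $K\subset\mathbb R$ be the field generated by the coefficients of the system in these coordinates. All fields below are countable, so we can always choose real numbers that are algebraically independent over them. Call $f\in\mathbb R^\ell$ *typical* if $\Delta(f)=0$ and $K(f)$ has transcendence degree $\ell-1$ over $K$.

**Claim 4.3.** *For typical $f$ there are a nonzero column $u$ and a nonzero row $v$, each unique up to scale, with $u=DGu$ and $v=vGD$. The matrix $T(f)$ has corank one, and*
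$$\ker T(f)=\mathbb RBu,\qquad \operatorname{im}T(f)=\ker(vC).$$
*The ratios of the entries of $u$ generate $K(f)$ over $K$, and so do those of $v$. Every $u$ whose entries are algebraically independent over $K$ arises from a typical $f$, and so does every such $v$.*

*Proof.* By Claim 4.2, a polynomial over $K$ that vanishes at $f$ is a multiple of $\Delta$. Each principal minor of order $\ell-1$ of $I-DG$ is a nonzero polynomial that omits a variable, so it does not vanish at $f$. Thus $I-DG$ has corank one, and its null vector $u$ has no zero entry.

The formula $f_k=u_k/(Gu)_k$ shows that $K(f)=K(u_1/u_0,\dots,u_{\ell-1}/u_0)$. These ratios are therefore algebraically independent.

A typical $f$ exists: choose all variables but one algebraically independent and solve $\Delta=0$ for the last. Replacing its ratios $u_k/u_0$ by any other algebraically independent numbers is a field isomorphism over $K$, and so gives another typical $f$. The same arguments apply to $G^T$ and $v^T$.

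By (4.1), $B$ maps $\ker(I-DG)$ bijectively onto $\ker T(f)$. Also by (4.1), $\xi'\in\operatorname{im}T(f)$ exactly when $DC\xi'\in\operatorname{im}(I-DG)$. The left null vector of $I-DG$ is $vG$, and $vGD=v$, so this condition is $vC\xi'=0$. ∎

**Definition 4.4.** Let $0\le j\le\nu$ and $H_j=\sum_{i=1}^j(\ell-i)$. A sequence $f^1,\dots,f^j$ of typical vectors is *tight* if $\Pi=T(f^j)\cdots T(f^1)$ has rank $\nu-j$ and $K(f^1,\dots,f^j)$ has transcendence degree $H_j$ over $K$.

**Lemma 4.5.** *Let $f^1,\dots,f^j$ be typical, with $\operatorname{rank}\Pi=\nu-j$. Their transcendence degree over $K$ is at most $H_j$. If the sequence is tight, then:*

1. *the sequence $f^2,\dots,f^j$ is tight, when $j\ge1$;*
2. *no nonzero polynomial over $K$ vanishes on $\operatorname{im}\Pi$, when $j<\nu$.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. Put $\Pi'=T(f^j)\cdots T(f^2)$ and $K'=K(f^2,\dots,f^j)$, and let $v$ be the row belonging to $f^1$.

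Each factor has corank one. Hence $\Pi'$ has rank $\nu-j+1$, and
$$\ker\Pi'\subseteq\operatorname{im}T(f^1)=\ker(vC).$$
So $v$ lies in the space $\Lambda$ of rows $w$ for which $wC$ vanishes on $\ker\Pi'$. This space is defined over $K'$ and has dimension $\ell-j+1$. By Claim 4.3, $f^1$ adds at most $\ell-j$ to the transcendence degree of $K'$. The upper bound follows by induction.

If the sequence is tight, both estimates are equalities. This proves part 1. It also shows that the coordinates of $v$ in a $K'$-basis of $\Lambda$ have algebraically independent ratios over $K'$.

For part 2, write $vC=\eta\Pi'$, where $\eta$ is a functional on $\operatorname{im}\Pi'$. Then $\operatorname{im}\Pi=\ker\eta$. The correspondence $v\mapsto\eta$ is a linear map, defined over $K'$, from $\Lambda$ onto the dual of $\operatorname{im}\Pi'$.

Choose coordinates $\theta_1,\dots,\theta_e$ over $K'$ on $\operatorname{im}\Pi'$, where $e=\nu-j+1\ge2$. In them, $\operatorname{im}\Pi$ is a hyperplane
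$$\theta_e=\sum_{i<e}\eta_i\theta_i,$$
with $\eta_1,\dots,\eta_{e-1}$ algebraically independent over $K'$. Take $\theta_1,\dots,\theta_{e-1}$ algebraically independent over $K'(\eta_1,\dots,\eta_{e-1})$. The resulting point of $\operatorname{im}\Pi$ has all $e$ coordinates algebraically independent over $K'$.

A polynomial over $K$ that vanishes on $\operatorname{im}\Pi$ therefore vanishes on $\operatorname{im}\Pi'$. By induction, it is zero. ∎

**Proposition 4.6.** *There is a sequence $\{f^i\}_{i\in\mathbb Z}$ in which any $\nu$ consecutive terms are tight. In particular, the product of any $\nu$ consecutive matrices $T(f^i)$ is zero.*

*Proof.* We first extend a tight sequence of length $j<\nu$ on the right. The space $E=B^{-1}(\operatorname{im}\Pi)$ has dimension $\ell-j$ and is defined over $K''=K(f^1,\dots,f^j)$. Choose $u\in E$ whose coordinates in a $K''$-basis are algebraically independent over $K''$.

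A polynomial over $K$ that vanishes at $u$ vanishes on $E$. In suitable coordinates over $K$ we have $E=\operatorname{im}\Pi\times\mathbb R^{\ell-\nu}$, so this polynomial is zero by Lemma 4.5. The entries of $u$ are thus algebraically independent over $K$, and $u$ determines a typical $f^{j+1}$.

The kernel of $T(f^{j+1})$ is spanned by $Bu\in\operatorname{im}\Pi$, so the rank drops by one. The transcendence degree rises by $\ell-j-1$. The extended sequence is therefore tight.

In this way we obtain a tight sequence of length $\nu$. Deleting its first term and extending again continues it indefinitely to the right.

Transposing the matrices and reversing their order preserves tightness. In Claim 4.3 it exchanges $(u,B)$ with $(v^T,C^T)$. The same arguments therefore allow us to delete the last term and extend to the left. ∎

*Proof of Theorem 1.7.* Suppose first that the graph of $G$ is strongly connected, and use the blocks of Proposition 4.6. From any starting time, at most $p-1$ steps lead to the start of the $a$ zeros that end a block. After those zeros the state lies in $\mathbb R^\nu$, and the next $\nu$ blocks annihilate it. The total number of steps is at most
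$$p-1+a+\nu p\le np=2n^2-n.$$

Otherwise, Claim 4.1 gives $\Gamma(z)=\tilde\Gamma(z^d)$ with $d>1$. In controller canonical form, the system then splits into $d$ interleaved copies of a minimal realisation of $\tilde\Gamma$, one for each residue of time modulo $d$.

This realisation has dimension $n/d$. Its transfer function has a pole at the origin, so the numerator is nonzero there, which is condition 3 of Definition 1.1. By induction on $n$, the whole system is nullified uniformly in
$$d\big(2(n/d)^2-n/d\big)\le2n^2-n$$
steps. ∎
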